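# Average-Case Parallel Hardness for an Ensemble of Random Boolean Circuits, from Low-Noise 3-XOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machta, DeDeo, Mertens and Moore observed that some ensembles of randomly wired feedforward circuits appear hard to evaluate in parallel. We give a worst-case to average-case reduction for an ensemble in their model, assuming that random 3-XOR with $n^{1+\varepsilon}$ equations and noise rate $n^{-1/2-\varepsilon}$ is pseudorandom. The ensemble uses one specially designed connective of large but constant in-degree. For some $\gamma>0$, any computation of $T\le L^\gamma$ steps on $\gamma\log^2L$ bits can be compiled, in polylogarithmic parallel time, into a circuit of width $L$ and depth $T$ together with an input. Under the assumption, polynomial-size tests cannot tell the result from a uniformly wired circuit with a uniform input. It then follows that no polylogarithmic-time parallel algorithm predicts an output of the random circuit noticeably better than by guessing, unless $\mathbf{SC}^2\subseteq\mathbf{BPNC}$. If the in-degree may be a small power of $L$, the same holds with $\mathbf P$ in place of $\mathbf{SC}^2$.

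## 1. Introduction

Completeness results concern the worst instances of a problem, while statistical physics asks about typical ones. The best evidence that a random ensemble is hard is a reduction showing that an algorithm for its typical instances would solve all instances of a hard problem. We give such a reduction for parallel computation.

The class $\mathbf{NC}$ consists of the problems solvable in polylogarithmic time on a PRAM with polynomially many processors, and $\mathbf{BPNC}$ is its randomized, bounded-error version. The class $\mathbf{SC}^2\subseteq\mathbf P$ consists of the problems solvable simultaneously in polynomial time and $O(\log^2n)$ space. Neither $\mathbf P$ nor $\mathbf{SC}^2$ is expected to lie in $\mathbf{BPNC}$; see [2,3] for background. If $\mathbf{SC}^2$ did, one could shortcut $n$ iterations of any small-space map on $\log^2n$ bits.

Machta, DeDeo, Mertens and Moore [1] studied the Circuit Value Problem (CVP) for layered circuits with uniformly random wiring. They showed that (instance, solution) pairs can always be sampled in polylogarithmic time. They also suggested that solving a given instance is hard when the circuit does not saturate to a single truth value. Lack of saturation does not suffice, however. Circuits of three-input XOR gates do not saturate, yet matrix multiplication evaluates them in $\mathbf{NC}$. This leaves the question of whether *any* connective makes random CVP inherently sequential.

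We show that one does, if low-noise 3-XOR is pseudorandom and $\mathbf{SC}^2\not\subseteq\mathbf{BPNC}$. Both the wiring and the input are uniform. The reduction uses one level per step of the simulated computation, so it also transfers smaller speed-ups, such as time $T^{0.99}$ for depth $T$. Under the same two hypotheses, it establishes the gap between sampling and solving proposed in [1].

The difficulty is that an instance seems to have no room for a program. All gates are alike, their wires are independent, and a test can evaluate the whole circuit. We give each gate a secret label that specifies an affine function of the state of the computation, and we choose wires whose labels satisfy sparse linear relations. Exact relations would be exposed by Gaussian elimination, so they must sometimes fail. On the other hand, a single wrong gate could ruin the computation. We therefore design a connective and a pattern of failures that it absorbs at every one of its input points.

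Several earlier ideas enter. Garbled circuits [4,5] already convert worst-case sequentiality into average-case sequentiality under cryptographic assumptions, as Bitansky et al. showed [6]. Their hard distributions are produced by a cryptographic compiler and contain its decoding algorithm. We know of no earlier such reduction to uniformly wired circuits on uniform inputs. Our masks and level-by-level hybrid argument come from garbling. Choosing values before wires comes from [1], and is a form of quiet planting [7]. A single level of the ensemble is Goldreich's random local function [8]. We also use a function of Ambainis [9], the tensor encoding of private information retrieval [10], and Tellegen's orthogonality of flows and tensions [11].

Section 2 states the results. Sections 3 and 4 define the connective and the labels. Section 5 gives the reduction and proves it correct. Sections 6 and 7 prove that its output looks random, and Section 8 discusses what remains open.

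## 2. Random Circuit Value Problems

Sums of bits are modulo 2, logarithms are binary, and *distance* means total variation distance.

Let $f$ be a connective of in-degree $k$. The ensemble $\mathcal E(f,L,T)$ of [1] has $L$ uniform input bits at level $0$, and $L$ gates at each of the levels $1,\dots,T$. Each gate applies $f$ to $k$ wires drawn uniformly, with replacement, from the preceding level. The *output* is the value of the first gate at level $T$.

A *3-XOR sample* for a secret $y\in\mathbb F_2^n$ is a uniform triple $(i,j,l)\in[n]^3$ together with the bit $y_i+y_j+y_l+e$. The noise bit $e$ is independent and equals 1 with probability $\eta_0=n^{-1/2-\varepsilon}$.

**Hypothesis X.** *There is a rational $\varepsilon\in(0,1/10]$ with the following property. For uniform $y$, every polynomial-size circuit family has, for all large $n$, advantage below $1/2$ in distinguishing $\lfloor n^{1+\varepsilon}\rfloor$ samples from samples with uniform right-hand sides.*

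This is a low-noise case of the sparse learning-parity-with-noise assumption [12–14]. The attack of Dao and Jain [15] on this many equations needs noise as low as about $n^{-1+\varepsilon/2}$. We know of no polynomial-time attack in our range; see [16,17] for recent algorithms.

A *program* of width $w$ and length $T$ consists of an initial state $s_0\in\mathbb F_2^w$ and $T$ NAND instructions
$$s[a]\leftarrow 1+s[a']\,s[a''].$$
We write $s_t$ for the state after $t$ instructions. The *result* is $s_T[1]$.

**Theorem 1.** *Assume Hypothesis X. There are a fixed connective $f$, a constant $\gamma>0$, and a randomized PRAM algorithm with $\operatorname{polylog}L$ time and $\operatorname{poly}L$ processors that does the following. Given $L$ and a program with $w\le\gamma\log^2L$ and $T\le L^\gamma$, it produces a bit $c$ and an instance $I$ (wiring and input) of width $L$ and depth $T$ such that:*

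*(a) the output of $I$ plus $c$ is the result of the program, except with probability $O(L^{-2\gamma})$;*

*(b) for every sequence of such programs, every polynomial-size circuit family has advantage $O(L^{-2\gamma})$ in distinguishing $I$ from $\mathcal E(f,L,T)$.*

**Theorem 2.** *Assume Hypothesis X. For every sufficiently small rational $\gamma>0$, the same conclusion holds for all programs with $w,T\le L^\gamma$, using an explicit connective $f_L$ of in-degree $O(L^\gamma)$.*

**Corollary 3.** *Assume Hypothesis X and put $T=\lfloor L^\gamma\rfloor$. Suppose that a randomized PRAM with $\operatorname{poly}L$ processors and time $\tau(L)\le\operatorname{poly}L$ predicts the output of $\mathcal E(f,L,T)$ with probability at least $1/2+L^{-\gamma}$, for all large $L$. Then the result of every program covered by Theorem 1 can be computed with bounded error in time $\tau(L)+\operatorname{polylog}L$ on $\operatorname{poly}L$ processors.*

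*In particular, polylogarithmic $\tau$ implies $\mathbf{SC}^2\subseteq\mathbf{BPNC}$. For $f_L$, it implies $\mathbf P\subseteq\mathbf{BPNC}$.*

*Proof.* Pad the program to length $T$. A polynomial-size test can run the predictor, evaluate the circuit sequentially, and compare the answers. By (a) and (b), the prediction for $I$, plus $c$, therefore equals the result with probability at least $1/2+L^{-\gamma}-O(L^{-2\gamma})$. Take the majority of $\lceil L^{3\gamma}\rceil$ independent parallel runs.

One step of a machine with input length $n$ and space $w\ge\log n$ can be simulated by $\operatorname{poly}(n,w)$ instructions on $O(w)$ bits, by running through all possible head positions. Input bits are supplied by referring to two registers that hold 0 and 1. This program can be written down in $\mathbf{NC}$. Now take $L$ to be a large power of $n$. ∎

We prove the two theorems together. Constants depend on $\varepsilon$, and $\gamma$ is chosen last. *Negligible* means $L^{-\omega(1)}$. We ignore the negligible errors caused by rounding probabilities.

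## 3. A Fault-Tolerant Connective

For $y\in\mathbb F_2^4$, let $\alpha(y)=0$ if the sequence $y$ is nondecreasing or nonincreasing, and let $\alpha(y)=1$ otherwise [9]. Let $A$ be the function of $4^h$ bits computed by a complete 4-ary tree of height $h$ with $\alpha$ at every internal node.

We group the input positions of a gate. A *cell* has $q$ positions, a *block* has $h$ cells, and a *decoder* has $4^h$ blocks. The value of a decoder is $A$ applied to the parities of its blocks. Our connective uses three disjoint decoders:
$$f=\mathrm{Dec}_0+\mathrm{Dec}_1\cdot\mathrm{Dec}_2. \tag{1}$$
The parameters $h$ and $q$ are fixed in Section 4.

Write $\mathbf 1_j$ for a unit vector. Leaf $j$ is *pivotal* at $b$ if $A(b+\mathbf 1_j)\ne A(b)$. A *guard assignment* at $b$ is an injection $g$ from the pairs $(j,d)$, with $j$ pivotal and $d\in[h]$, to the non-pivotal leaves, such that
$$A(b+\mathbf 1_j+\mathbf 1_{g(j,d)})=A(b). \tag{2}$$
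We will copy any error in cell $d$ of block $j$ into block $g(j,d)$, so that the two errors cancel.

**Lemma 4.** *There are a vector $\omega$ and, for every $b$, a law on guard assignments at $b$, such that:*

*(i) $A(b+\omega)=A(b)+1$, and the laws at $b$ and $b+\omega$ coincide;*

*(ii) the expected number $W(b,b')$ of pairs $(j,d)$ with $b'=b+\mathbf 1_j+\mathbf 1_{g(j,d)}$ is symmetric in $b$ and $b'$.*

*Proof.* At $0000$, the function $\alpha$ is sensitive exactly to coordinates 2 and 3. Flipping $\{2,1\}$ or $\{3,4\}$ preserves its value, while flipping $\{2,4\}$ or $\{3,1\}$ does not. The map $y\mapsto(y_2,y_3,y_4,1+y_1)$ preserves $\alpha$, and $y\mapsto y+0101$ complements it. These automorphisms of the cube generate a transitive group.

So at every point there are two sensitive coordinates. Each has its own unique *partner*, an insensitive coordinate such that flipping both preserves $\alpha$. After both are flipped, the two exchange roles.

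Call an edge of the tree sensitive if the parent is sensitive to that child. A node is pivotal for an ancestor exactly when all the edges between them are sensitive. Thus a node of height $d$ has $2^d$ pivotal leaves.

Consider each node of height $d\ge1$ that is pivotal for the root, including the root itself. For each of its two sensitive children, choose a uniform bijection from the leaves pivotal for that child to the leaves pivotal for its partner. These bijections define $g(\cdot,d)$, and (2) follows. The path from a guard to the root has exactly one insensitive edge, and that edge identifies the bijection. Hence guards are non-pivotal and $g$ is injective.

Let $\omega$ indicate the leaves reached through second and fourth children only. Adding $\omega$ changes the four inputs of each node by $0000$ or $0101$, and those of the root by $0101$. It therefore complements the root and preserves all sensitive edges and partners. This proves (i).

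If $W(b,b')>0$, the two flipped leaves have their lowest common ancestor at some height $d$, and $W(b,b')=2^{1-d}$. At $b'$ that ancestor is still pivotal. The two children involved have exchanged roles, and each flipped leaf is still pivotal for its child. So $W(b',b)=2^{1-d}$. ∎

## 4. Labels and Checks

Each gate will carry a label $z\in\mathbb F_2^D$, which names a vector $\psi(z)\in\mathbb F_2^w$. Once a position $p$ is wired to a gate, we write $z(p)$ for the label of that gate.

The positions of a decoder will be divided among *queries*. A *short* query owns one cell. A *long* query owns one block, and also reads a *source* cell in another block. Let $\bar Q$ be the set of positions that query $Q$ owns or reads.

Each query has an affine *target* $\theta_Q(s)=\theta_Q(0)+\langle\lambda_Q,s\rangle$. We give it *label checks*, each an affine equation in one coordinate of the labels, which together imply
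$$\sum_{p\in\bar Q}\psi(z(p))=\lambda_Q. \tag{3}$$

### 4.1 Constant in-degree

For Theorem 1, put $m=\lceil\sqrt\gamma\log L\rceil$ and pad the state to an $m\times m$ matrix. Let $D=2m$, $z=(u,v)$ and $\psi(z)=u\otimes v$. Every $\lambda_Q$ will be given as a sum of four matrices of the form $u^0\otimes v^0$. Fix an integer $\ell>2/\varepsilon$, and set $q=24\ell$ and $h=2\ell$.

A *wheel* with charge $u^0$ has positions $p_1,r_1,\dots,p_\ell,r_\ell$, indexed cyclically. Its checks, read coordinatewise, are
$$u(r_{i-1})+u(p_i)+u(r_i)=\begin{cases}u^0&i=1,\\0&i\ne1,\end{cases}\qquad v(p_i)+v(r_i)+v(p_{i+1})=0 .$$
The first family gives
$$\sum_i u(p_i)\otimes v(p_i)=u^0\otimes v(p_1)+\sum_i u(r_i)\otimes\big(v(p_i)+v(p_{i+1})\big).$$
By the second family, the sum of $\psi$ over the whole wheel is therefore $u^0\otimes v(p_1)$.

Take three disjoint wheels of charge $u^0$, and add the check $v(p_1)+v(p_1')+v(p_1'')=v^0$. The sum of $\psi$ over all three is then $u^0\otimes v^0$. Four such triples of wheels fill a cell and give (3) for a short query.

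A long query uses its last cell in the same way. In addition, for each source position it forms a wheel of charge 0 from that position and $2\ell-1$ new positions of its own. This uses exactly $hq$ own positions and gives (3).

A *pattern* is a finite family of triples of positions. Call it *sparse* if every subfamily of $e\ge1$ triples covers $v$ positions with
$$v-1>(2-\varepsilon/2)\,e. \tag{4}$$

**Lemma 5.** *Suppose every source cell is owned by a short query. Then the checks of a decoder on any one label coordinate form a sparse pattern, and their left-hand sides are linearly independent.*

*Proof.* A full cycle of checks in a wheel has $e=\ell$ and $v=2\ell$, so it satisfies (4). Its proper subfamilies, and single triples, have $v\ge2e+1$. Property (4) is preserved when two patterns are joined along at most one position, and our pattern is built by such joins.

In a linear dependence, each covered position would lie in at least two triples. Then $v\le3e/2$, contradicting (4). ∎

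### 4.2 Growing in-degree

For Theorem 2, pad the state to $w=\lceil L^\gamma\rceil$ bits. Let $D=w$, $\psi(z)=z$, $q=6w$ and $h=3$. The label checks of a query are simply the $w$ coordinates of (3).

In both cases a decoder has $O(1)$ queries. With $n=L$ and a large constant $C$, we set
$$\eta=Cq\eta_0,\qquad \rho=D\eta/2,\qquad\text{so that}\qquad LT\rho^2=O(L^{5\gamma-2\varepsilon}). \tag{5}$$

## 5. Fast Sampling of Circuits with a Planted Computation

### 5.1 The construction

**Labels.** For $0\le t\le T$ and $i\in[L]$, draw an independent uniform label $z_{t,i}$ and mask bit $c_{t,i}$. The one exception is $z_{T,1}$, which we fix so that $\langle\psi(z_{T,1}),s\rangle=s[1]$. Define
$$\phi_{t,i}(s)=c_{t,i}+\langle\psi(z_{t,i}),s\rangle,\qquad x_{t,i}=\phi_{t,i}(s_t).$$
Because of the masks, the bits $x_{t,i}$ are independent, uniform, and independent of all the labels. The input of $I$ is $x_0$, and $c=c_{T,1}$. We want gate $(t,i)$ to take the value $x_{t,i}$, although the algorithm never computes $s_t$ for $t>0$.

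**Targets.** All gates are now treated independently and in parallel. Let instruction $t$ be the map $G$ given by $s[a]\leftarrow1+s[a']s[a'']$, and put $\mu=\psi(z_{t,i})[a]$. Draw uniform bits $\xi_1,\xi_2$. The three decoders of gate $(t,i)$ receive the targets
$$\theta_1(s)=\mu s[a']+\xi_1,\qquad\theta_2(s)=s[a'']+\xi_2,\qquad\theta_0=\phi_{t,i}\circ G+\theta_1\theta_2. \tag{6}$$
The quadratic terms in $\theta_0$ cancel. Its linear part is $\psi(z_{t,i})$ plus at most three unit vectors, as Section 4.1 requires.

**Queries.** For a decoder with target $\theta(s)=\theta(0)+\langle\lambda,s\rangle$, draw $b$ uniformly from $A^{-1}(\theta(0))$. Draw a guard assignment $g$ at $b$ from the law of Lemma 4. Block $j$ is meant to have parity $\theta^j(s)=b_j+\omega_j\langle\lambda,s\rangle$.

- A block $j$ that is not a guard is split into $h$ short queries. The first has linear part $\omega_j\lambda$ and the others have linear part 0. Their constant terms are uniform subject to summing to $b_j$.
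- A guard $j'=g(j,d)$ is one long query, whose source is cell $d$ of block $j$. Its target is $\theta^{j'}$ plus the target of that cell.

**Wires.** A wiring $S$ assigns to each position $p$ of the decoder an index $S_p\in[L]$ at level $t-1$. Besides its label checks, each query has the *value check*
$$\sum_{p\in\bar Q}c_{t-1,S_p}=\theta_Q(0). \tag{7}$$
The *syndrome* $\sigma_Q(S)$ has one bit for each check of $Q$, equal to 1 if the check is violated.

Let $\eta_Q=\eta$ for short queries and $\eta_Q=h\eta$ for long ones. The *noise* $N_Q$ is a sum of $D$ independent pieces. With probability $1-\eta_Q$, piece $\beta$ is zero. Otherwise it is *active*: it is uniform on the bits belonging to label coordinate $\beta$ and to the value check, and zero elsewhere.

Take $S$ uniform and the $N_Q$ independent. The decoder is wired according to the law of $S$ conditioned on
$$\sigma_Q(S)=N_Q\quad\text{for every query }Q. \tag{8}$$

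### 5.2 Sampling the wires

Call a level *balanced* if every nonzero linear form $\chi$ on $\mathbb F_2^{D+1}$ satisfies
$$\Big|\frac1L\sum_i(-1)^{\chi(z_{t,i},\,c_{t,i})}\Big|\le L^{-1/3},$$
and the same holds with $x_{t,i}$ in place of $c_{t,i}$. By Hoeffding's inequality and a union bound, levels $0,\dots,T-1$ are balanced except with negligible probability. We assume this from now on.

**Lemma 6.** *Let $R$ be the number of checks in a decoder. For uniform $S$, each value of the joint syndrome has probability $(1+o(1))2^{-R}$. The law (8) can be sampled to negligible distance in polylogarithmic time with polynomially many processors.*

*Proof for constant in-degree.* By Fourier inversion, the label and mask of a random wire are uniform up to a factor $1\pm2^{D+1}L^{-1/3}=1+o(1)$. There are only constantly many positions. The label checks are linearly independent by Lemma 5. So are the value checks, since queries own disjoint sets and guards are never sources. This gives the first claim.

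Since $R=O(m)$, we have $2^R=L^{O(\sqrt\gamma)}$. Draw $2^R\lceil\log^2L\rceil$ independent pairs $(S,N)$ in parallel, and keep the first that satisfies (8).

*Proof for growing in-degree.* A nontrivial character of the syndrome applies a nonzero form at $q$ or more independent positions. Its bias is thus at most $L^{-2w}$. Since $R=O(w)$, the first claim follows.

Likewise, the sum of (label, mask) over one cell is uniform up to a factor $1\pm2^{-\Omega(w)}$. Up to negligible distance, we may therefore sample in the following order:

1. Draw the noise.
2. Draw the cell of each short query, conditioned on its required sum.
3. For each long query, draw its first two cells freely, and then its last cell conditioned on its required sum.

It remains to draw a cell with a prescribed sum in $\mathbb F_2^{d}$, where $d\le w+1$. A cell consists of $2w$ triples of wires. Call the sum over a triple its *reading*. Draw $2w$ independent pairs of triples, and select one triple from each pair, uniformly among the selections with the prescribed total. This is a linear system over $\mathbb F_2$, for which a solution and a kernel basis can be found in $\mathbf{NC}$ [18,19].

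The differences of the readings within pairs fail to span $\mathbb F_2^d$ with probability at most $2^{d}((1+L^{-2})/2)^{2w}=2^{-\Omega(w)}$. We abort in that case. Otherwise there are exactly $2^{2w-d}$ solutions. Each admissible cell is therefore returned with at most $2^{2w}/2^{2w-d}=2^d$ times its unconditioned probability. Under the desired conditional law, the factor is $2^d(1\pm2^{-\Omega(w)})$. Hence the distance is $2^{-\Omega(w)}$. ∎

### 5.3 Correctness

The following lemma is the reason that the algorithm does not need to run the program.

**Lemma 7.** *The law of $S$ is unchanged if the value check (7) is replaced by*
$$\sum_{p\in\bar Q}x_{t-1,S_p}=\theta_Q(s_{t-1}). \tag{9}$$

*Proof.* The probability of $S$ is proportional to $\prod_Q\Pr[N_Q=\sigma_Q(S)]$. If all label checks of $Q$ hold, then (3) makes (7) and (9) equivalent. If one fails, then $N_Q=\sigma_Q(S)$ requires an active piece. An active piece makes the value bit of $N_Q$ uniform and independent of its other bits. In that case the factor does not depend on the value check. ∎

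For the rest of the analysis we use (9). The proof of Lemma 6 applies to it without change.

Let $e_Q$ be the value bit of $N_Q$, and put $b^*=b+\langle\lambda,s_{t-1}\rangle\omega$. By Lemma 4(i), $A(b^*)=\theta(s_{t-1})$ and $g$ is a guard assignment at $b^*$.

Evaluate the wires on $x_{t-1}$. By (8) and (9), the cell of a short query $Q$ has parity $\theta_Q(s_{t-1})+e_Q$. A guard $j'$, with long query $Q'$ and source query $Q$, has parity $b^*_{j'}+e_Q+e_{Q'}$. The vector of block parities is therefore
$$b^*+\sum_Qe_QM_Q. \tag{10}$$
Here $M_Q=\mathbf 1_j+\mathbf 1_{g(j,d)}$ if $Q$ is cell $d$ of a pivotal block $j$. Otherwise $M_Q$ is the unit vector of the non-pivotal block containing the positions that $Q$ owns. In either case $A(b^*+M_Q)=A(b^*)$. So the decoder returns $\theta(s_{t-1})$ whenever at most one $e_Q$ equals 1.

By Lemma 6, conditioning on (8) changes the law of the noise by a factor $1+o(1)$. Two or more of the $e_Q$ thus equal 1 with probability $O(\rho^2)$. If this happens in no decoder, then (1), (6) and induction on $t$ show that every gate $(t,i)$ has value $x_{t,i}$. The output is then $c+s_T[1]$. By (5), this proves part (a) of both theorems, without using Hypothesis X.

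## 6. Analysis of Noisy Parities on Sparse Patterns

The checks in a wheel overlap, whereas Hypothesis X concerns independent triples. This section bridges the difference.

Let $\Gamma$ be a pattern on $K$ positions, with an order fixed within each triple. A *$\Gamma$-sample* is a uniform $S\in[n]^K$ together with, for each triple of $\Gamma$, the sum of $y$ over the corresponding entries of $S$ plus independent noise of rate $\eta_0$. The entries of $S$ may repeat, just as wires do.

**Lemma 8.** *Assume Hypothesis X, let $\Gamma$ be a fixed sparse pattern, and put $\delta=\varepsilon/32$. Every polynomial-size circuit family has, for large $n$, advantage at most $n^{-\delta}$ in distinguishing $\lfloor n^{1+\delta}\rfloor$ $\Gamma$-samples from samples with uniform right-hand sides.*

*Proof.* Put $\kappa=\varepsilon/8$, and divide the given 3-XOR samples evenly into $\lceil n^{3\kappa}\rceil$ batches. We turn each batch into $N=\lfloor n^{1-2\kappa}\rfloor$ $\Gamma$-samples.

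Let $p=n^{-2+\varepsilon/2}$. Draw $M\sim\mathrm{Bin}(n^3,p)$ and keep the first $M$ distinct triples of the batch. There are enough of them except with negligible probability. This gives a set $\mathcal G$ containing each ordered triple independently with probability $p$.

*A template.* Independently draw $N$ uniform tuples from $[n]^K$. Form the bipartite multigraph that joins each tuple to its $K$ entries. A set of $j$ tuples spanning $a$ components with cycle rank $r$ has $Kj-(j-a+r)$ distinct entries. For bounded $j$, the expected number of such sets is therefore $O(n^{-2\kappa j+a-r})$.

It follows that, with probability $1-O(n^{-4\kappa})$, every component has fewer than $\lceil1/\kappa\rceil$ tuples and the whole multigraph has at most one cycle. This holds in all batches with probability $1-o(1)$.

Placing $\Gamma$ on the tuples of a component gives a family $H$ of boundedly many triples. If the component is a tree, $H$ satisfies (4), because it is built by joins along single vertices. If the component has one cycle, at most one further vertex is lost, so every subfamily satisfies $v>(2-\varepsilon/2)e$. In particular, any two triples of $H$ cover at least four vertices, and so they are distinct.

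*Finding the template.* Fix $U\subseteq[n]$ with $|U|\ge n/2$, and let $Z$ count the copies of $H$ in $\mathcal G$ that lie within $U$. Janson's inequality [20] states that $\Pr[Z=0]\le\exp(-(\mathbb EZ)^2/\Delta)$. Here $\Delta$ is the expected number of ordered pairs of copies, possibly equal, that share a triple. Grouping the pairs by their intersection gives
$$\Pr[Z=0]\le\exp\Big(-\Omega\big(\min n^{v}p^{e}\big)\Big),$$
where the minimum is over the nonempty subfamilies of $H$.

For tree components this minimum is $n^{1+\Omega(1)}$. By a union bound, every such $U$ contains a copy of every such $H$, except with negligible probability. For the component with a cycle the minimum is $n^{\Omega(1)}$, which suffices for $U=[n]$.

Embed the component with a cycle first, if there is one. Then embed the others one at a time on unused vertices, by exhaustive search. At most $KN=o(n)$ vertices are ever used. In polynomial time we obtain an injection $\iota$ of the entries of the template into $[n]$ that carries all its triples into $\mathcal G$.

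*The output law.* Run this search on $\pi(\mathcal G)$ for a uniform permutation $\pi$, and compose the result with $\pi^{-1}$. Since $\pi(\mathcal G)$ is independent of $\pi$, the resulting injection $\iota$ is uniform given the template and success. The image of the template under a uniform injection is again a list of $N$ independent uniform tuples.

Attach the right-hand sides of the equations used. These equations are distinct and were chosen without looking at their right-hand sides, so their noise bits are independent. Over all batches we get $(1-o(1))n^{1+\kappa}$ $\Gamma$-samples, up to distance $o(1)$. Uniform right-hand sides are mapped to uniform right-hand sides.

*Amplification.* Since $\kappa=4\delta$, we can split these samples into $\Omega(n^{3\delta})$ groups of size $\lfloor n^{1+\delta}\rfloor$. In each group, shift the secret by an independent uniform vector, by adjusting the right-hand sides. The groups are now independent instances.

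Suppose a test had advantage above $n^{-\delta}$ for infinitely many $n$. Running it on all groups and thresholding the number of acceptances would give advantage $1-o(1)$, by Hoeffding's inequality. This contradicts Hypothesis X. ∎

## 7. Analysis of the Planted Ensemble

For $B\subseteq[D]$, let $\mathcal P_B$ be the wiring procedure of Section 5.1 in which (8) is imposed only on the value checks (9) and on the label coordinates in $B$. The noise still has all $D$ pieces. The reduction uses $\mathcal P_{[D]}$.

Say that gate $(t,i)$ is *ideally wired* if its $k$ wires are uniform, conditioned on $f$ taking the value $x_{t,i}$ on the corresponding bits of $x_{t-1}$.

### 7.1 Without label checks

**Lemma 9.** *Fix all labels and masks, with level $t-1$ balanced. Under $\mathcal P_\emptyset$, the wiring of gate $(t,i)$ is within distance $O(\rho^2)$ of ideal.*

*Proof.* Under both laws, the wiring is uniform given its cell parities on $x_{t-1}$. For an unconditioned wiring, these parities are independent with bias at most $L^{-q/3}\le L^{-3}$. We may treat them as exactly uniform, at a cost of $O(L^{-3})=O(\rho^2)$.

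Consider one decoder. Its value checks are linearly independent, so the bits $e_Q$ keep their unconditioned law. They are independent, and
$$\Pr[e_Q=1]=\tfrac12\big(1-(1-\eta_Q)^D\big).$$
This is $\rho+O(\rho^2)$ for a short query and $h\rho+O(\rho^2)$ for a long one.

Given $b$, $g$ and the $e_Q$, the cell parities are uniform subject to the block parities (10). In a guard this holds because only the total is constrained. In any other block it holds because the constant terms of the targets are random. So it suffices to find the law of (10).

By Lemma 4(i), $b^*$ is uniform on $A^{-1}(\theta(s_{t-1}))$, and $g$ has the law attached to $b^*$. Up to distance $O(\rho^2)$, the vector (10) is obtained from $b^*$ by one step of the following Markov chain:

- flip any given non-pivotal leaf with probability $h\rho$;
- move to $b'$ with probability $\rho W(b^*,b')$;
- otherwise stay.

A non-pivotal leaf remains non-pivotal after it is flipped, and $W$ is symmetric. The chain is therefore symmetric on $A^{-1}(\theta(s_{t-1}))$ and preserves the uniform law there. So the wiring of the decoder is within $O(\rho^2)$ of uniform conditioned on its value being $\theta(s_{t-1})$.

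Finally, $\theta_1(s_{t-1})$ and $\theta_2(s_{t-1})$ are independent uniform bits, because of $\xi_1$ and $\xi_2$. By (6), $\theta_0(s_{t-1})$ is the unique bit that makes (1) equal to $x_{t,i}$. Since $A$ takes each value equally often, this is also the ideal law of the three decoder values. ∎

### 7.2 Removing one label coordinate

For $1\le t\le T$ and $0\le\beta\le D$, define a hybrid ensemble $\mathcal H_{t,\beta}$. Its input is $x_0$. The levels before $t$ are ideally wired, level $t$ uses $\mathcal P_{\{\beta+1,\dots,D\}}$, and later levels use $\mathcal P_{[D]}$. In $\mathcal H_{T+1,0}$, every level is ideally wired.

**Lemma 10.** *Assume Hypothesis X and let $\gamma$ be small enough. Every polynomial-size circuit family has advantage $O(L^{-\delta})$ in distinguishing $\mathcal H_{t,\beta-1}$ from $\mathcal H_{t,\beta}$, uniformly in $t$, $\beta$ and the program.*

*Proof.* We build a simulator whose unknown secret is $y_i=z_{t-1,i}[\beta]$. It computes the states $s_0,\dots,s_T$ sequentially, and draws all the bits $x$ and all other label coordinates. These are independent of $y$.

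Ideal wiring depends only on the bits $x$. The levels after $t$, the targets at level $t$, and the checks (9) do not involve $y$ either. Thus $y$ occurs only in the coordinate-$\beta$ checks at level $t$. The simulator will evaluate these checks using its samples.

*Matching the noise.* The samples bring noise of their own, which the simulator cannot see. For a query $Q$, let $V$ be the group on which piece $\beta$ of $N_Q$ lives. Its size is bounded. The piece has law $\nu=(1-\eta_Q)\delta_0+\eta_Q\mathsf U$, where $\delta_0$ is the point mass at zero and $\mathsf U$ is uniform on $V$.

The sample noise will have a known law $\nu_0$ on $V$, with value bit zero and $\nu_0(0)=1-\zeta$, where $\zeta=O(q\eta_0)$. By the Neumann series, $\nu_0$ has a convolution inverse with $\|\nu_0^{-1}-\delta_0\|_1\le4\zeta$. Hence
$$\nu'=\nu*\nu_0^{-1}=(1-\eta_Q)\nu_0^{-1}+\eta_Q\mathsf U$$
is a probability law as soon as $\eta_Q\ge4\zeta|V|$. We choose $C$ in (5) to ensure this.

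The simulator draws piece $\beta$ from $\nu'$. Added to the sample noise, it has exactly the law $\nu$. Its value bit has the same law under $\nu'$ as under $\nu$.

*Constant in-degree.* The pattern of the coordinate-$\beta$ checks depends only on $g$ and on whether $\beta$ belongs to $u$ or $v$. Let $\Gamma$ be the disjoint union of these finitely many patterns. It is sparse by Lemma 5.

Run the rejection sampler of Lemma 6 for $B=\{\beta,\dots,D\}$. In each trial, take $S$ and the left-hand sides of its coordinate-$\beta$ checks from the appropriate part of a fresh $\Gamma$-sample. The level needs $L^{1+O(\sqrt\gamma)}\le L^{1+\delta}$ samples.

*Growing in-degree.* Let $\Gamma$ be a single triple, and split the $\lfloor L^{1+\delta}\rfloor$ samples into two equal pools. Run the second sampler of Lemma 6 for the same $B$. Take the candidate triples from the first pool, using each right-hand side as coordinate $\beta$ of the reading. Regard the noise bit as part of the triple. Noise only reduces biases, so the analysis of that sampler still applies.

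In a long query, attach two of the $2q$ freely drawn positions to each source position. Fill them from the next unused sample of the second pool whose first index is the wire at that source position. This supplies the reading of the resulting triple. Each check is now evaluated as a sum of $O(q)$ samples.

The level uses $O(L^{1+\gamma})$ candidates. Except with negligible probability, each index occurs $O(L^\gamma)$ times among them, and is the first index of $\Omega(L^\delta)$ samples in the second pool. So the supply suffices.

*Conclusion.* With genuine samples, the simulator produces $\mathcal H_{t,\beta-1}$ up to negligible distance. With uniform right-hand sides, the coordinate-$\beta$ checks are evaluated as independent uniform bits. Conditioning on them has no effect on the wiring or on the other checks, so the simulator produces $\mathcal H_{t,\beta}$ up to negligible distance. Apply Lemma 8, hard-wiring the worst program and the worst $(t,\beta)$ for each $L$. ∎

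### 7.3 Completing the proofs

By Lemmas 6 and 7, the output $I$ of the reduction is negligibly close to $\mathcal H_{1,0}$. By Lemma 9, the distance from $\mathcal H_{t,D}$ to $\mathcal H_{t+1,0}$ is $O(L\rho^2)$.

It remains to compare $\mathcal H_{T+1,0}$ with $\mathcal E(f,L,T)$. As in [1], the latter can be generated by first drawing the value of each gate given the preceding level, and then wiring the gate ideally. Suppose the fraction of ones in the preceding level is within $L^{-1/3}/2$ of $1/2$. Since $f$ is an unbiased function of the cell parities, each value is then 1 with probability $1/2+O(L^{-3})$. In $\mathcal H_{T+1,0}$ this probability is exactly $1/2$. Coupling level by level bounds the distance by $O(TL^{-2})$.

Summing over all the hybrids, the advantage of any polynomial-size test is
$$O\big(TDL^{-\delta}+TL\rho^2+TL^{-2}\big)=O\big(L^{2\gamma-\delta}+L^{5\gamma-2\varepsilon}\big).$$
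For small $\gamma$ this is $O(L^{-2\gamma})$. This proves part (b), and with it Theorems 1 and 2. ∎

## 8. Discussion

Suppose that Hypothesis X holds and $\mathbf{SC}^2\not\subseteq\mathbf{BPNC}$. Then the model of [1] contains an ensemble, with a single fixed connective, whose solved instances can be sampled in polylogarithmic time but whose instances cannot be solved in polylogarithmic time. Some hypothesis is unavoidable at present, since the conclusion implies $\mathbf P\ne\mathbf{NC}$.

This hardness does not come from chaos in the fraction of TRUE gates. For our connective, the recursion for that fraction has a superstable fixed point at $1/2$, as it does for three-input XOR gates. Near that point the two recursions behave alike, although XOR circuits are easy to evaluate.

The result has three limitations. First, the connective is designed for the proof and is very large, with about $10^{30}$ inputs when $\varepsilon=1/10$. We prove nothing about the five-input chaotic connective of [1]. Second, at constant in-degree the labels have $O(\log L)$ bits and the encoding is quadratic, so we reach $\mathbf{SC}^2$ and not all of $\mathbf P$. Third, a decoder tolerates only one fault, which is why the noise rate must lie below $n^{-1/2}$. It remains open whether a fixed connective is $\mathbf P$-hard on average, and whether Hypothesis X can be removed.
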